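# Specialization and Attainable Equilibria in Stochastic Fictitious Play

Claude

*Autonomous unpublished manuscript*

## Abstract

In Fudenberg and Takahashi's one-population model of stochastic fictitious play, each of $M$ agents sees only his own matches. The model behaves like its representative-agent version when $M$ is large relative to the precision $\beta$ of the logit response. We ask which mixed equilibria a large population can learn without this restriction. In almost every symmetric game, when first $\beta$ and then $M$ grows large, an equilibrium can be approximated by limits of learning if and only if the diagonal of the payoff matrix on its support is the unique minimum-weight assignment. This condition neither implies nor follows from evolutionary stability. If an interior ESS violates it, beliefs almost surely fail to converge once $\beta$ exceeds a constant multiple of $M$. If an equilibrium of index $-1$ satisfies it, that equilibrium is learned with positive probability for a positive fraction of population sizes, and the precision required is of order $M\log M$. For generic potential games we classify all equilibria and find the exact constant in this threshold.

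# 1 Introduction

Suppose that the members of a large population are repeatedly paired to play a symmetric game, and that each forecasts his next partner's action from those of his earlier partners. A standard use of such a model is to sort equilibria into those that can be learned and those that cannot. With a representative agent the sorting is well understood. Stochastic fictitious play (SFP) converges in games with an interior evolutionarily stable strategy, or ESS (Hofbauer and Sandholm [2002]), and it avoids linearly unstable rest points (Benaïm and Hirsch [1999]). Equilibria of index $-1$ are unstable under a much wider class of dynamics (Demichelis and Ritzberger [2003], Du [2026]).

Fudenberg and Takahashi [2008], henceforth FT, extend the results on SFP to a population of $M$ agents with personal histories. Since nobody is matched with himself, two agents face distributions that can differ by $1/(M-1)$. FT show that beliefs nevertheless merge if $M>K+1$, where $K$ is a Lipschitz constant of the smoothed best response. For the logit response $K$ is proportional to the precision $\beta$, so this requires $\beta$ to be at most a constant times $M$. Their simulations of a $2\times2$ game show that beliefs can stay apart at higher precision, although the rest points they find still average to the ESS.

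We ask whether a discrepancy of order $1/M$ can change which equilibria an arbitrarily large population learns. It can. Let $T$ be the support of an equilibrium and $u$ the payoff function. Theorem 1 shows that in almost every game, large populations of sufficiently precise agents can converge near the equilibrium if and only if
$$\sum_{s\in T}u(s,s)<\sum_{s\in T}u(\psi(s),s)\quad\text{for every permutation }\psi\ne\mathrm{id}\text{ of }T.\tag{AT}$$
We call this the *assignment test*. At a stable state nearly all agents specialize in pure strategies. Each faces the whole population minus himself, so his own absence from his sample must be what makes his action optimal. The test says that this can be arranged for all strategies in $T$ at once.

The test overturns the usual conclusions in both directions, at different levels of precision. An interior ESS can fail it, and then beliefs almost surely do not converge when $\beta\ge CM$ (Theorem 2). An equilibrium of index $-1$ can pass it. Such an equilibrium stays out of reach well beyond the range covered by FT, and becomes attainable when $\beta$ is of order $M\log M$ (Theorems 1 and 3). In potential games we compute the constant in this threshold (Theorem 4) and identify the population sizes that work at high precision (Theorem 5).

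# 2 Preliminaries

## 2.1 Stage Game

Let $S$ be a set of $m$ pure strategies, $A_{st}=u(s,t)$ the payoff matrix, $\Sigma$ the simplex of mixed strategies, and $e_s$ its vertices. Norms are Euclidean. For $R\subset S$, let $V_R$ be the space of vectors supported in $R$ with coordinate sum zero, and $P_R$ the orthogonal projection on it. Write $A_R=P_RA|_{V_R}$, $V=V_S$, and
$$d_{st}=\tfrac12(A_{st}+A_{ts}-A_{ss}-A_{tt})=-\tfrac12(e_s-e_t)^\top A(e_s-e_t).$$

"Equilibrium" means symmetric Nash equilibrium. We assume throughout that $A$ is *nondegenerate*: $A_R$ is invertible whenever $|R|\ge2$, and at each equilibrium the unused strategies are strictly inferior. Then $d_{st}\ne0$ for $s\ne t$, and there is at most one equilibrium with each support.

Pure equilibria are strict and raise no issue. We therefore fix an equilibrium $\sigma$ with support $T$, $|T|\ge2$, and a closed ball $\mathcal U$ around $\sigma$ in $\Sigma$ that contains no other equilibrium. The *index* of $\sigma$ is the sign of $\det(-A_T)$. It is an ESS if and only if $z^\top Az<0$ for all nonzero $z\in V_T$.

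Almost every matrix, and almost every symmetric matrix, is nondegenerate and has only equilibria whose positive coordinates are linearly independent over $\mathbb Q$. Indeed, the solution of the indifference equations on a given support is a rational function of $A$, so it suffices that countably many rational functions of $A$ be nonzero. Diagonal matrices with negative diagonal entries show that none of these vanishes identically.

## 2.2 Stochastic Fictitious Play

We treat both of FT's one-population models with uniform matching. In each period either all $M$ agents are randomly paired ($M$ even), or a single random pair plays. Thus an agent is active with probability $q=1$ or $q=2/M$. In the first model, statements about population sizes refer to even $M$.

Agent $i$ starts with an arbitrary nonzero vector of nonnegative weights on $S$, and adds one to the weight of each strategy that he sees a partner use. His belief $\theta_i$ is the normalized weight vector. When active he plays $\Lambda(\beta A\theta_i)$, where $\Lambda(p)_s=e^{p_s}/\sum_te^{p_t}$.

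**Definition 1.** The equilibrium $\sigma$ is *attainable at* $(M,\beta)$ if, with positive probability, the profile of beliefs converges to a limit whose average lies in $\mathcal U$.

The associated differential equation is
$$\dot\theta_i=\frac1{M-1}\sum_{j\ne i}\Lambda(\beta A\theta_j)-\theta_i.\tag{Hetero-Sym}$$
We describe a rest point by the mixed actions $x_i=\Lambda(\beta A\theta_i)$. These are the solutions of
$$x_i=\Lambda\big(c(\pi-Ax_i)\big),\qquad \pi=A\sum_jx_j,\qquad c=\frac{\beta}{M-1}.\tag{1}$$
They are the logit equilibria of the *$M$-agent game*, in which $i$ receives $x_i^\top A\sum_{j\ne i}x_j$.

At a rest point the average belief equals the average action $\bar x$, and $\theta_i=\bar x+O(1/M)$. Hence, as $M,\beta\to\infty$, every limit point of $\bar x$ is an equilibrium. If $\bar x\in\mathcal U$ along such a sequence, then for some $\eta>0$,
$$\bar x\to\sigma,\qquad\text{and eventually } x_i(s)\le e^{-\eta\beta}\text{ for all } i \text{ and all } s\notin T.\tag{2}$$
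The same holds for Nash equilibria of the $M$-agent game as $M\to\infty$, with $x_i(s)=0$ for $s\notin T$.

The derivative of $\Lambda$ at a point where its value is $\xi$ is
$$D(\xi)=\operatorname{diag}(\xi)-\xi\xi^\top=\sum_{s<t}\xi_s\xi_t(e_s-e_t)(e_s-e_t)^\top .$$
This matrix has norm at most 1, and for any $r\in S$,
$$p^\top D(\xi)p\le\sum_t\xi_t(p_t-p_r)^2,\qquad \operatorname{tr}\big(D(\xi)A\big)=-2\sum_{s<t}\xi_s\xi_td_{st}.\tag{3}$$
For interior $\xi$ it is invertible on $V$, with $y^\top D(\xi)^{-1}y=\sum_sy_s^2/\xi_s$. Given a profile $x$, put $D_i=D(x_i)$ and
$$L=\sum_iD_i=\sum_{s<t}\omega_{st}(e_s-e_t)(e_s-e_t)^\top,\qquad\omega_{st}=\sum_ix_i(s)x_i(t).$$

The invertible substitution $\theta_i=\frac1{M-1}\sum_{j\ne i}x_j$ turns (Hetero-Sym) into
$$\dot x_i=\Lambda\Big(cA\sum_{j\ne i}x_j\Big)-x_i.\tag{4}$$
At a rest point its Jacobian is $cJ-I$, where $J$ acts on $V^M$ by
$$(Jy)_i=D_iA(w-y_i),\qquad w=\sum_jy_j .$$
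We call the rest point *weakly stable* if it is not linearly unstable, that is, if every eigenvalue of $J$ has real part at most $1/c$.

## 2.3 Dynamical Systems

Consider an adapted process
$$\zeta_{n+1}-\zeta_n=\tfrac1{n+1}\big(F(\zeta_n)+U_{n+1}+b_{n+1}\big),\tag{5}$$
where $F$ is smooth and generates a semi-flow, and $E(U_{n+1}|\mathcal F_n)=0$. Assume that almost surely $\{\zeta_n\}$ is precompact, $\sup_nE(|U_{n+1}|^2|\mathcal F_n)<\infty$, and $\sum|b_n|^2<\infty$. In particular $\sum U_n/n$ converges almost surely.

**Theorem A** (Benaïm [1999]). *The limit set of $\{\zeta_n\}$ is almost surely compact and invariant for $\dot\zeta=F(\zeta)$.*

**Theorem B** (Brandière and Duflo [1996]). *Let $\zeta^*$ be a linearly unstable rest point, and let $U_n^+$ be the spectral projection of $U_n$ on the unstable subspace of $DF(\zeta^*)$. If $\liminf_nE(|U^+_{n+1}|\mid\mathcal F_n)>0$ almost surely, then $\zeta_n\to\zeta^*$ with probability 0.*

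Theorem B treats one point at a time. We exclude continua of rest points with the following result.

**Theorem C** (Ax [1971]). *Let $f_1,\dots,f_k$, $k\ge1$, be complex power series in one variable, without constant terms and linearly independent over $\mathbb Q$. Then $\mathbb C(f_1,\dots,f_k,e^{f_1},\dots,e^{f_k})$ has transcendence degree at least $k+1$ over $\mathbb C$.*

These tools reduce attainability to the stability of rest points.

**Lemma 1.** *Fix $M$, $\beta$, and the initial weights.*

1. *(Hetero-Sym) has finitely many rest points.*
2. *Almost surely, if beliefs converge, their limit is a weakly stable rest point.*
3. *Each asymptotically stable rest point is the limit with positive probability.*

*Proof.* See Appendix. □

# 3 Attainable Equilibria

## 3.1 The Assignment Test

For $p\in\mathbb R^S$ and distinct $s,t\in T$, let
$$g_{st}(p)=p_s-p_t+A_{ts}-A_{ss}.$$
In the $M$-agent game, $g_{st}(\pi)$ is the loss to an agent who switches from $s$ to $t$. Note that $g_{st}+g_{ts}=2d_{st}$. Define
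$$\lambda=\min\ \frac1k\sum_{l=1}^k\big(A_{s_{l+1}s_l}-A_{s_ls_l}\big),$$
where the minimum is over cycles of $k\ge2$ distinct elements of $T$, with $s_{k+1}=s_1$. Permutations decompose into cycles, so $\sigma$ passes the test (AT) exactly when $\lambda>0$. The next lemma is a standard duality (see Karp [1978] and Rochet [1987]).

**Lemma 2.** $\lambda=\max_p\min_{s\ne t}g_{st}(p)$.

*Proof.* Averaging around a cycle gives $\min g_{st}(p)\le\lambda$. Now give the arc from $s$ to $t$ the length $A_{ts}-A_{ss}-\lambda$. No cycle has negative length, so the shortest distances $p_t$ from a fixed element of $T$ are well defined. They satisfy $g_{st}(p)\ge\lambda$. □

Our positive results rest on one construction. The set $\mathcal E$ in it is empty in this section, and is needed in Section 4.

**Lemma 3.** *Let $\alpha>0$, $z^0\in V_T$, and $g^0_{st}=g_{st}(Az^0)$. Let $\mathcal E$ be a set of unordered pairs in $T$ such that*

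1. *$g^0_{st}=g^0_{ts}>0$ if $\{s,t\}\in\mathcal E$,*
2. *$g^0_{st}>1/\alpha$ for all other distinct $s,t\in T$, and*
3. *$z^\top Az<0$ for all nonzero $z$ in $W=\operatorname{span}\{e_s-e_t:\{s,t\}\in\mathcal E\}$.*

*Then there is $\varepsilon>0$ such that $\sigma$ is attainable whenever $M\ge1/\varepsilon$, $\beta\ge\alpha M\log M$, and some integer vector $N\in M\sigma+V_T$ satisfies $|N-M\sigma-z^0|\le\varepsilon$.*

*Proof.* See Appendix. □

At the rest point constructed there, $N_s$ agents play $s$ with probability $1-o(1)$, and every belief is within $O(1/M)$ of $\sigma$. For the converse we need a genericity property.

**Lemma 4.** *For almost every $A$ and every $M$, no Nash equilibrium of the $M$-agent game has an agent using a non-pure strategy $\xi$ with $\operatorname{tr}(D(\xi)A)=0$.*

*Proof.* See Appendix. □

**Theorem 1.** *For almost every $A$, the following hold for every mixed equilibrium $\sigma$.*

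1. *If $\sigma$ passes the assignment test and $\alpha>1/\lambda$, then for all $M$ in a set of positive density, $\sigma$ is attainable at every $\beta\ge\alpha M\log M$.*
2. *If $\sigma$ fails the test, then for each sufficiently large $M$ there is $\bar\beta(M)$ such that $\sigma$ is not attainable at any $\beta\ge\bar\beta(M)$.*

*Proof.* 1. The numbers $g_{st}(p)$ depend only on $P_Tp$, and $A_T$ is invertible. So Lemma 2 gives $z^0\in V_T$ with all $g_{st}(Az^0)\ge\lambda$. Apply Lemma 3 with $\mathcal E=\emptyset$. Fix $r\in T$. By rational independence and Weyl's theorem, $M(\sigma-e_r)$ is equidistributed in the torus $V_T/(V_T\cap\mathbb Z^S)$, also along even $M$. Hence the required vector $N$ exists for a set of $M$ of positive density.

2. Generically $\lambda\ne0$, so we may assume $\lambda<0$. Suppose that, for a given $M$, $\sigma$ is attainable at arbitrarily large $\beta$. By Lemma 1 there are weakly stable rest points converging, as $\beta\to\infty$, to a Nash equilibrium $x$ of the $M$-agent game with $\bar x\in\mathcal U$. The operator $J$ is continuous in the profile and $1/c\to0$, so at $x$ its eigenvalues have nonpositive real parts. Its diagonal blocks vanish, so its trace is zero. Therefore all its eigenvalues have real part zero.

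Suppose that agents $i\ne j$ have the same support $R$, with $|R|\ge2$. Their indifference conditions give $A_R(x_i-x_j)=0$, so they use the same strategy $\xi$. The subspace on which $y_j=-y_i$ and all other components vanish is invariant under $J$, and $J$ acts on it as $-D(\xi)A$. Thus $\operatorname{tr}(D(\xi)A)=0$, contrary to Lemma 4. So at most $2^m$ agents randomize.

If this occurs for arbitrarily large $M$, then $\bar x\to\sigma$, and eventually each $s\in T$ is the pure strategy of some agent. Then $g_{st}(\pi)\ge0$ for all distinct $s,t\in T$. Lemma 2 gives $\lambda\ge0$, a contradiction. □

*Remark 1.* If $|T|=2$, then $\lambda=d_{st}$ and the test coincides with evolutionary stability. The difference between the two therefore cannot be seen in $2\times2$ games.

## 3.2 Evolutionarily Stable Strategies

Theorem 1 gives no bound on $\bar\beta(M)$. For an ESS, a linear bound holds.

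**Theorem 2.** *Let $\sigma$ be an ESS with $\lambda<0$. There is $C$ such that $\sigma$ is not attainable when $M\ge C$ and $\beta\ge CM$. If $\sigma$ is interior, $C$ can be chosen so that, for all such $(M,\beta)$, beliefs fail to converge with probability 1.*

*Proof.* An interior ESS is the only equilibrium, so the second claim is the first with $\mathcal U=\Sigma$.

If the first claim fails, there is a sequence of weakly stable rest points with $M\to\infty$, $c\to\infty$, and $\bar x\to\sigma$. Eventually each $s\in T$ receives probability at least $\sigma_s/2$ from some agent, so (1) shows that $P_T\pi$ is bounded. Pass to a subsequence on which $P_T\pi\to p$ and the empirical distribution of $x_1,\dots,x_M$ converges weakly to a measure $\nu$. Its mean is $\sigma$.

Let $\xi\in\operatorname{supp}\nu$ have support $R$. By (1) and (2), $R\subset T$, and each element of $R$ maximizes $(p-A\xi)_t$ over $t\in T$. In particular $P_R(p-A\xi)=0$, which determines $\xi$ from $R$. So $\nu$ has finite support. If all its atoms were pure, every $e_s$ with $s\in T$ would be an atom. This would give $g_{st}(p)\ge0$ for all $s,t$, and hence $\lambda\ge0$. So some atom $\xi$ is not pure.

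Since $\sigma$ is an ESS, $d_{st}>0$ on $T$. By (3), $-D(\xi)A$ has an eigenvalue $\mu$ with $\operatorname{Re}\mu>0$. Let $v$ be a corresponding eigenvector, which lies in the complexification of $V$, and put $a=\nu(\{\xi\})/2$.

Fix $\varepsilon\in(0,1)$. Eventually at least $aM+1$ agents satisfy $\|(D_i-D(\xi))A\|\le\varepsilon$. Consider the vectors $y$ that are supported on these agents and whose components are multiples of $v$ summing to zero. They form a space of dimension at least $aM$, on which $|(J-\mu)y|\le\varepsilon|y|$. Thus $J-\mu$ has at least $aM$ singular values not exceeding $\varepsilon$.

Let $C_0=1+\|A\|+|\mu|$. The norm of $J-\mu$ is at most $C_0M$. It is at most $C_0$ on the subspace $\{w=0\}$, which has codimension $m-1$. Multiplying singular values gives
$$|\det(J-\mu)|\le\varepsilon^{aM}C_0^{(m-1)M}M^{m-1}.$$
On the other hand, weak stability and $1/c\to0$ imply that eventually every eigenvalue of $J$ is at distance at least $\operatorname{Re}\mu/2$ from $\mu$. Taking $M$th roots and letting $M\to\infty$ yields $(\operatorname{Re}\mu/2)^{m-1}\le\varepsilon^aC_0^{m-1}$, which is false for small $\varepsilon$. □

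## 3.3 Equilibria of Index −1

At an equilibrium of index $-1$, some displacement of aggregate play reinforces itself. Intuitively, the population can rest there only if hardly anyone responds to it. A specialist's responsiveness is exponentially small in $c$, but there are $M$ specialists, which suggests that $c$ must be of order $\log M$. To prove this, let
$$\rho=\tfrac12\max_{s,t,s',t'\in S}\big|(e_s-e_t)^\top A(e_{s'}-e_{t'})\big|.$$

**Lemma 5.** *At every rest point, $\omega_{st}\ge M\bar x(s)\bar x(t)e^{-c\rho}$.*

*Proof.* By (1),
$$\log\frac{x_i(t)x_j(s)}{x_i(s)x_j(t)}=c(e_s-e_t)^\top A(x_i-x_j)\ge-2c\rho .$$
Hence $\omega_{st}^2\ge e^{-2c\rho}\sum_{i,j}x_i(s)^2x_j(t)^2\ge e^{-2c\rho}M^2\bar x(s)^2\bar x(t)^2$. □

**Theorem 3.** *Let $\sigma$ have index $-1$, and let $0<\alpha<1/\rho$. There is $C$ such that $\sigma$ is not attainable when $M\ge C$ and $C\le\beta\le\alpha M\log M$.*

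*Proof.* Take any sequence of rest points with $\bar x\in\mathcal U$, $M,\beta\to\infty$, and $\beta\le\alpha M\log M$. We show that they are eventually linearly unstable. For real $\mu\ge\mu_0=3\|A\|+1/c$, define
$$G(\mu)=\sum_i(\mu+D_iA)^{-1}D_i,\qquad\phi(\mu)=\det\big(I-G(\mu)A\big).$$
If $w=G(\mu)Aw\ne0$, then the vectors $y_i=(\mu+D_iA)^{-1}D_iAw$ lie in $V$, sum to $w$, and satisfy $Jy=\mu y$. Since $\phi(\mu)\to1$ as $\mu\to\infty$, it suffices to show that $\phi(\mu_0)<0$.

With $E_i=D_i^{1/2}$, we can write
$$G=G(\mu_0)=\sum_iE_i(\mu_0+E_iAE_i)^{-1}E_i,\qquad\big\|\mu_0(\mu_0+E_iAE_i)^{-1}-I\big\|\le\tfrac12 .$$
Thus $p^\top Gp\ge p^\top Lp/(2\mu_0)$. By Lemma 5, for unit vectors $p\in V_T$ this is at least a positive constant times $\min(1,c)Me^{-c\rho}$. That quantity tends to infinity: it is at least $\beta e^{-\rho}$ when $c\le1$, and at least $M^{1-\alpha\rho-o(1)}$ otherwise. So $G_T=P_TG|_{V_T}$ has positive definite symmetric part, $G_T^{-1}\to0$, and $\det G_T\to+\infty$.

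Vectors orthogonal to $V_T$ are constant on $T$, so (2) and (3) give $\|E_i(I-P_T)\|=O(e^{-\eta\beta/2})$. Since $M/\mu_0\le2\beta$, we have $G=O(\beta)$ and $G-P_TGP_T=O(\beta e^{-\eta\beta/2})$. Therefore
$$\phi(\mu_0)=\det(I-G_TA_T)+o(1)=\det G_T\cdot\det(G_T^{-1}-A_T)+o(1).$$
This tends to $-\infty$, because $\det(-A_T)<0$. □

Together, Theorems 1 and 3 show that $M\log M$ is the order of precision at which a generic equilibrium of index $-1$ that passes the test becomes attainable.

# 4 Potential Games

Now let $A$ be symmetric. Every symmetric potential game has this form, up to a term that depends only on the opponent's strategy and so does not affect play. Here the sum along a cycle in the definition of $\lambda$ equals the sum of the $d_{st}$ along it, so $\lambda$ is the smallest $d_{st}$ with $s\ne t$ in $T$. Let
$$W(g)=\operatorname{span}\{e_s-e_t:s,t\in T,\ d_{st}\le g\}.$$
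If $\sigma$ is not an ESS, then $A_T$ has a positive eigenvalue, and we can define
$$\gamma=\min\{g:z^\top Az>0\text{ for some }z\in W(g)\}.$$
To compute $\gamma$, add pairs in increasing order of $d_{st}$ until their span contains a direction in which the potential is strictly convex.

**Lemma 6.** *If $A$ is symmetric, then at every weakly stable rest point*
$$w^\top Aw\le(\|A\|+1/c)\,w^\top L^{-1}w\quad\text{for all }w\in V,\tag{6}$$
*and for all $i\ne j$, $s\ne t$, and $s'\ne t'$,*
$$2c\,\big|(e_s-e_t)^\top A(e_{s'}-e_{t'})\big|\le\frac1{x_i(s)}+\frac1{x_i(t)}+\frac1{x_j(s')}+\frac1{x_j(t')}.\tag{7}$$

*Proof.* The operator $J$ is self-adjoint for the inner product $\sum_iy_i^\top D_i^{-1}y_i'$. So weak stability means that
$$w^\top Aw-\sum_iy_i^\top Ay_i\le\frac1c\sum_iy_i^\top D_i^{-1}y_i\quad\text{for all }y\in V^M.$$
For (6), take $y_i=D_iL^{-1}w$ and use $|y_i|^2\le y_i^\top D_i^{-1}y_i$. For (7), take $y_i=e_s-e_t$, $y_j=\pm(e_{s'}-e_{t'})$, and all other components zero. □

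**Theorem 4.** *For almost every symmetric $A$, each mixed equilibrium $\sigma$ is of one of three kinds.*

1. *It is an ESS. Then it is attainable whenever $M$ and $\beta$ exceed some constant.*
2. *It has $\lambda<0$. Then it is not attainable when $M$ and $\beta$ exceed some constant.*
3. *It has $\lambda>0$ and is not an ESS. If $\alpha<1/\gamma$, it is not attainable when $M$ and $\beta$ exceed some constant and $\beta\le\alpha M\log M$. If $\alpha>1/\gamma$, then for all $M$ in a set of positive density it is attainable at every $\beta\ge\alpha M\log M$.*

*Proof.* We begin with the negative claims. Suppose that $\sigma$ is not an ESS, as is the case when $\lambda<0$. Take weakly stable rest points with $M,\beta\to\infty$ and $\bar x\to\sigma$. The formula for $L$ gives $(e_s-e_t)^\top L^{-1}(e_s-e_t)\le1/\omega_{st}$. So by (6),
$$A\text{ is negative semidefinite on }\operatorname{span}\{e_s-e_t:\min(1,c)\,\omega_{st}\to\infty\}.\tag{8}$$
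If $c$ were bounded along a subsequence, then by Lemma 5 the span for that subsequence would contain $V_T$. This is impossible, so $c\to\infty$.

By (7), for each pair $s\ne t$, at most one agent gives both strategies probability above $1/(c|d_{st}|)$. So all but at most $m^2$ agents are within $O(1/c)$ of a vertex, and $(\sigma_s+o(1))M$ of them are near $e_s$. For distinct $s,t\in T$ and an agent near $e_s$, (1) gives
$$x_i(t)/x_i(s)=\exp\big(-c\,g_{st}(\pi)+O(1)\big).$$
This ratio is at most 1, so $g_{st}(\pi)\ge-O(1/c)$. Since $g_{st}+g_{ts}=2d_{st}$, we get $d_{st}\ge0$, which proves part 2.

The same identity shows that one of $g_{st}(\pi)$ and $g_{ts}(\pi)$ is at most $d_{st}$. Hence $\omega_{st}$ is at least a positive constant times $Me^{-cd_{st}}$. If $\beta\le\alpha M\log M$ with $\alpha\gamma<1$, this diverges for every pair with $d_{st}\le\gamma$. Then (8) contradicts the definition of $\gamma$.

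For the positive claim in part 3, choose $z^0\in V_T$ so that $(Az^0)_s-A_{ss}/2$ is constant on $T$. Then $g^0_{st}=g^0_{ts}=d_{st}$. Let $\mathcal E$ consist of the pairs with $d_{st}<\gamma$. The form $A$ is negative semidefinite on their span. It is generically nonsingular on each of the finitely many spans of this type, so it is negative definite there. Lemma 3 and Weyl's theorem now apply as in Theorem 1.

For part 1, consider
$$\Pi(x)=c\sum_{i<j}x_i^\top Ax_j-\sum_{i,s}x_i(s)\log x_i(s).$$
As in Hofbauer and Sandholm [2002], $\Pi$ strictly increases along (4) away from rest points. Indeed, its derivative is $\sum_i(\log\hat x_i-\log x_i)^\top(\hat x_i-x_i)$, where $\hat x_i$ is $i$'s logit response. Moreover, uniformly in $x$,
$$\frac{2\Pi(x)}{\beta M}=\bar x^\top A\bar x+O(1/M+1/\beta).$$

The ESS $\sigma$ is the unique maximizer of $\xi^\top A\xi$ on some closed ball $\mathcal U'\subset\mathcal U$ around it. For large $M$ and $\beta$, a maximizer of $\Pi$ subject to $\bar x\in\mathcal U'$ therefore has $\bar x$ close to $\sigma$, and is a local maximizer on $\Sigma^M$. The entropy term makes it completely mixed, so it is a rest point. Rest points are isolated by Lemma 1, so it is a strict local maximizer and is asymptotically stable. Lemma 1 then gives attainability. □

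The restriction to a subset of population sizes cannot be removed. Let
$$Z=\{z\in V_T:g_{st}(Az)>0\text{ for all distinct }s,t\in T\}.$$
This is an open polytope, and it is bounded because $A_T$ is invertible.

**Theorem 5.** *For almost every symmetric $A$ and all sufficiently large $M$, the following holds. If $M\sigma+Z$ contains an integer vector, then $\sigma$ is attainable at all large $\beta$. Otherwise it is attainable at no large $\beta$. The population sizes of the first kind have density equal to the normalized volume of the image of $Z$ in $V_T/(V_T\cap\mathbb Z^S)$.*

*Proof.* Generically $(e_s-e_t)^\top AN\ne0$ for all $s\ne t$ and all nonzero integer vectors $N$. Fix $M$, and let $x$ be a limit of weakly stable rest points as $\beta\to\infty$. By (7), at most one agent randomizes at $x$. An agent who faces only pure strategies is never indifferent, so $x$ is a strict equilibrium of the $M$-agent game.

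Conversely, for large $\beta$ the logit response maps a small neighborhood of any strict equilibrium into itself, with derivative tending to zero. So that neighborhood contains a linearly stable rest point.

For large $M$, by (2) and the boundedness of $Z$, the strict equilibria with $\bar x\in\mathcal U$ are exactly the pure profiles whose vector of counts lies in $M\sigma+Z$. Lemma 1 and Weyl's theorem complete the proof. □

# 5 Two Examples

The following matrices are nondegenerate:
$$A^{(1)}=\begin{pmatrix}0&-1&2\\2&0&-1\\-1&2&0\end{pmatrix},\qquad A^{(2)}=\begin{pmatrix}0&3&7\\3&4&3\\7&3&0\end{pmatrix}.$$
In both games $\sigma=(1/3,1/3,1/3)$ is an equilibrium.

The first is a rock-scissors-paper game in which $\sigma$ is an ESS. With a representative agent, SFP converges almost surely for every $\beta$, and FT obtain the same conclusion when $M>K+1$. But the entries $-1$ form an assignment that is cheaper than the diagonal, and $\lambda=-1$. By Theorem 2, for large $M$ the probability of convergence falls from 1 to 0 as $\beta/M$ moves across a bounded range.

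The second is a potential game with two ESSs, $(0,1,0)$ and $(1/2,0,1/2)$. The operator $A_T$ has eigenvalues $-7$ and $1$, so $\sigma$ is a saddle of index $-1$. Here $d_{12}=d_{23}=1$ and $d_{13}=7$, so $\lambda=\gamma=1$.

Let $M=3k+2$, and divide the agents among the strategies as $N=(k,k+2,k)$. Their total payoffs are as follows.

| Agent's strategy | Payoff to 1 | Payoff to 2 | Payoff to 3 |
|---|---|---|---|
| 1 | $10k+6$ | $10k+5$ | $10k-1$ |
| 2 | $10k+3$ | $10k+4$ | $10k+3$ |
| 3 | $10k-1$ | $10k+5$ | $10k+6$ |

Every agent strictly prefers his own strategy. Moreover $N-M\sigma=(-2/3,4/3,-2/3)$ is exactly the vector $z^0$ in the proof of Theorem 4, and $\mathcal E=\emptyset$. That proof therefore applies along these $M$ without further genericity. The saddle is not attainable for large $\beta\le(1-\varepsilon)M\log M$, and it is attainable for $\beta\ge(1+\varepsilon)M\log M$, once $M$ is large. By contrast, an exactly equal division of the population is never an equilibrium of the $M$-agent game, since $A_{22}>A_{12}$.

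In both examples, the ESS status, the index, and the sign of $\lambda$ survive small changes in payoffs. So each phenomenon occurs on a set of games of positive measure.

# 6 Concluding Remarks

## 6.1 Related Literature

The model, its stochastic approximation, and the observation that heterogeneity can persist when $M<K+1$ are due to FT. Their Theorems 5 and 8 exclude convergence to an unstable *homogeneous* rest point for every $M$. This is consistent with our results, since beliefs at the rest points of Lemma 3 differ by order $1/M$. Hu, Soh and Piliouras [2023] show that beliefs merge in networks of continuum populations, where the effect studied here is absent. Wang [2026] gives a sharp contraction condition for logit systems, which for (4) covers bounded $\beta$.

The closest earlier work on specialization is Oechssler [1997]. He asks when an evolutionary process leads a population of pure strategists to mimic a mixed equilibrium, and gives necessary and sufficient conditions for $2\times2$ and $3\times3$ games and a sufficient condition in general. Bernergård and Wärneryd [2011] show that in $2\times2$ games a mixed equilibrium has a finite-population counterpart in pure strategies exactly when it is neutrally stable, which agrees with Remark 1. The idea that a finite population can sustain some mixed equilibria and not others is thus already in these papers. Here specialization is derived from learning, the criterion covers any number of strategies, and we determine the precision it requires.

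The assignment test is a strict form of cyclical monotonicity, as used by Rochet [1987]. The zero-trace argument in Theorem 1 is familiar from Hofbauer and Hopkins [2005]. The selection of strict equilibria in Theorem 5 parallels Swenson and Poor's [2019] result for generic two-action potential games. Such genericity results do not apply directly, because the $M$-agent game is built from a single matrix. Part 3 of Lemma 1 adapts the argument of Benaïm [1999, Theorem 7.3].

Du [2026] shows that an equilibrium of a generic symmetric game is stable under some myopic adjustment dynamic if and only if its index is $+1$, with necessity due to Demichelis and Ritzberger [2003]. Those dynamics have aggregate play as their state. Our results show that the necessity of index $+1$ is lost when the state includes personal histories, even though the agents' limiting beliefs are arbitrarily close to each other.

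## 6.2 Conclusion

With local information and precise responses, the equilibria that a large population can learn are determined by an assignment problem. Two questions remain open. First, outside potential games our constants $1/\rho$ and $1/\lambda$ need not agree, and for a general equilibrium we have proved the necessity of the test only when $\beta$ grows first. Second, we show that unstable equilibria are reached with positive probability from all priors, but we do not estimate that probability, which may be very small when $M$ is large.

# Appendix

*Proof of Lemma 1.* 1. The rest points form a compact real-analytic set. If it is infinite, the curve selection lemma gives a nonconstant analytic arc $\theta(\tau)$ in it. Put $f_{is}(\tau)=\beta\big(A\theta_i(\tau)-A\theta_i(0)\big)_s$. These series are not all zero, since otherwise $x$, and hence $\theta$, would be constant.

Choose a basis $f_1,\dots,f_k$ of their span over $\mathbb Q$. Each $e^{f_{is}}$ is algebraic over $\mathbb C(e^{f_1},\dots,e^{f_k})$. The rest point equations express $x$, then $\theta$, and then each $f_l$ as a rational function of the $e^{f_{is}}$. So the field in Theorem C has transcendence degree at most $k$, a contradiction.

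2. Following FT, let $r_{i,n}$ be one plus $i$'s total weight after period $n$, all divided by $n+1$. Then $r_{i,n}\to q$ almost surely, and $\zeta_n=(\theta_n,r_n)$ satisfies (5). The field $F$ consists of the right side of (Hetero-Sym) multiplied by $q/r_i$, together with $\dot r_i=q-r_i$. On compact sets of states, $U_{n+1}$ is bounded and $b_{n+1}=O(1/n)$. By Theorem A, any limit is almost surely a rest point.

At a rest point $DF$ is block diagonal, and its blocks are the Jacobian of (Hetero-Sym) and $-I$. Each agent is active with probability $q$. Given the matching, the active agents' observations are independent, and each strategy has probability bounded away from zero. So for every nonzero linear functional $\ell$ on $V^M$, the belief component of the noise satisfies $\liminf_nE(|\ell(U_{n+1})|\mid\mathcal F_n)>0$. Theorem B now excludes each of the finitely many linearly unstable rest points.

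3. Let $\theta^*$ be asymptotically stable, with actions $x_j$. The extended system is triangular, so $\zeta^*=(\theta^*,q,\dots,q)$ is asymptotically stable for $F$ (Vidyasagar [1980]). By the converse Lyapunov theorem (Massera [1956]), near $\zeta^*$ there is a smooth $\Psi\ge0$ that vanishes only at $\zeta^*$ and satisfies $\nabla\Psi\cdot F\le0$.

Take a small closed ball $B$ around $\zeta^*$ inside its basin. For large $n$ and $\zeta_n\in B$,
$$E(\Psi(\zeta_{n+1})|\mathcal F_n)\le\Psi(\zeta_n)+O(n^{-2}).$$
By the maximal inequality for nonnegative supermartingales, if $n$ is large and $\zeta_n$ is close enough to $\zeta^*$, the process stays in $B$ forever with probability at least $1/2$. It then converges to $\zeta^*$ by Theorem A, since $B$ contains no other nonempty compact invariant set.

Finally, consider a history that cycles through all possible matchings, and in which each agent $j$ plays with limiting frequencies $x_j$ against each partner. Along it $\zeta_n\to\zeta^*$, and each of its finite initial segments has positive probability. □

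*Proof of Lemma 3.* It suffices to take an arbitrary sequence with
$$M\to\infty,\qquad c\ge\alpha\log M,\qquad z^1=N-M\sigma\to z^0,$$
and show that eventually there is a linearly stable rest point with $\bar x=\sigma+O(1/M)$.

*Step 1: individual behavior.* Let $B=\{z\in V:|z-z^0|\le\delta\}$. For $z\in B$ put $\pi(z)=A(M\sigma+z)$ and $h=A(z-z^0)$. Since $A\sigma$ is constant on $T$, we have $g_{st}(\pi(z))=g^0_{st}+h_s-h_t$.

We can fix small $\delta,a>0$ so that the following holds for large $M$. Suppose $z\in B$, $s\in T$, and $\xi\in\Sigma$ is within $\delta$ of $e_s$. Then coordinate $s$ of $\pi(z)-A\xi$ exceeds each other coordinate $t$ by at least $a$, and by at least $1/\alpha+a$ if $\{s,t\}\notin\mathcal E$. For $t\notin T$ this uses the fact that $t$ is strictly inferior at $\sigma$.

The map $\xi\mapsto\Lambda(c(\pi(z)-A\xi))$ therefore sends this neighborhood of $e_s$ into itself, with derivative $O(ce^{-ac})$. It has a unique fixed point $\xi^s(z)$ there, which is continuous in $z$. For $t\ne s$,
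$$\xi^s_t\le e^{-ac},\qquad\text{and}\qquad M\xi^s_t\le e^{-ac}\ \text{ if }\{s,t\}\notin\mathcal E.\tag{9}$$
Since $c|\xi^s-e_s|\to0$, we also have, uniformly on $B$,
$$\xi^s_t=(1+o(1))\exp\big(-c(g^0_{st}+h_s-h_t)\big)\quad\text{for }t\in T\setminus\{s\}.\tag{10}$$

*Step 2: existence.* Define
$$f(z)=\sum_{s\in T}N_s\big(\xi^s(z)-e_s\big)=\sum_{s\in T}\sum_{t\ne s}N_s\xi^s_t(z)(e_t-e_s).$$
If $z=z^1+f(z)$, then assigning $\xi^s(z)$ to $N_s$ agents solves (1), with $\bar x=\sigma+z/M$. Eventually $z^1$ is interior to $B$. By homotopy invariance of degree, such a $z$ exists in $B$ unless $z=z^1+\tau f(z)$ for some $z\in\partial B$ and $\tau\in[0,1]$.

Suppose the latter happens infinitely often. Along a subsequence $z-z^0\to v$ with $|v|=\delta$, so $\tau f(z)\to v$ and $h\to Av$. By (9), pairs outside $\mathcal E$ contribute $o(1)$ to $f$, so $v\in W$.

If $\{s,t\}\in\mathcal E$ and $(Av)_t>(Av)_s$, then (10) and $g^0_{st}=g^0_{ts}$ give $N_s\xi^s_t>N_t\xi^t_s$ eventually. Thus, for any real $\ell$, each pair in $\mathcal E$ eventually makes a nonnegative contribution to the sum of the coordinates of $f$ over $\{t:(Av)_t>\ell\}$. In the limit,
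$$\sum_{t:(Av)_t>\ell}v_t\ge0 .$$
Integrating over $\ell$ and using $\sum_tv_t=0$ gives $v^\top Av\ge0$. This contradicts condition 3.

*Step 3: stability.* Suppose that infinitely often $Jy=\mu y$ with $y\ne0$ and $\operatorname{Re}\mu\ge1/c$. Let $Q=\sum_iy_i^*D_i^{-1}y_i>0$. Multiplying the $i$th equation by $y_i^*D_i^{-1}$ and summing gives
$$\mu Q=w^*Aw-\sum_iy_i^*Ay_i .$$
By (3) and (9), $\|D_i\|=O(e^{-ac})$, so $\sum_i|y_i|^2=o(Q/c)$. Hence eventually
$$\operatorname{Re}w^*Aw\ge Q/(2c)>0.\tag{11}$$

Let $p$ be a real unit vector orthogonal to $W$. Then $p_s=p_t$ for $\{s,t\}\in\mathcal E$, so (3) and (9) give $p^\top Lp=O(e^{-ac})$. By the Cauchy–Schwarz inequality and (11),
$$|p^\top w|^2\le(p^\top Lp)\,Q=O(ce^{-ac})\,|w|^2 .$$
So every limit point of $w/|w|$ is a unit vector in the complexification of $W$. By condition 3 the form $\operatorname{Re}w^*Aw$ is negative at such vectors, contradicting (11). The rest point is therefore linearly stable, and Lemma 1 applies. □

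*Proof of Lemma 4.* Fix a nondegenerate $A$ and consider the games $A+b\mathbf 1^\top$, $b\in\mathbb R^S$. They have the same numbers $d_{st}$, and so the same function $\operatorname{tr}(D(\xi)A)$.

For each nonempty $R\subset S$ and each $p\in\mathbb R^S$, the equation $P_R(p-A\xi)=0$ has a unique solution $\xi_R(p)$ in the affine hull of $\{e_s:s\in R\}$. The map $\xi_R$ is affine and onto this hull. If $|R|\ge2$, the polynomial $\sum_{s<t}\xi_s\xi_td_{st}$ is not identically zero on the hull. So the set $Y$ of those $p$ for which it vanishes at some $\xi_R(p)$ with $|R|\ge2$ has measure zero.

Suppose that the $M$-agent game built from $A+b\mathbf 1^\top$ has an equilibrium $x$ of the excluded kind, with supports $R_1,\dots,R_M$. Put $p=A\sum_jx_j+(M-1)b$. Agent $i$'s payoff vector is $p-Ax_i$, so $x_i=\xi_{R_i}(p)$ and $p\in Y$. Moreover
$$b=\frac1{M-1}\Big(p-A\sum_i\xi_{R_i}(p)\Big).$$
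Thus $b$ lies in one of countably many affine images of $Y$, each of measure zero.

The set of exceptional matrices is a countable union of semialgebraic sets, so it is measurable. We have shown that for almost every $A$ it contains $A+b\mathbf 1^\top$ only for a null set of $b$. By Fubini's theorem and translation invariance, it has measure zero. □
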